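# Distributed multi-task classification over bit-limited links: minimax regret for every network and every task relationship

Claude

*Autonomous unpublished manuscript*

**Abstract** In decentralized online multi-task classification, the instances of $m$ related tasks are allocated at random to the $m$ nodes of a network. The existing algorithm for this protocol sends all $m$ weight vectors over every link on every round, yet its regret bound is no better than that of nodes which never communicate. In this paper, we determine the minimax regret, up to logarithmic factors, for every network, every assignment of bit capacities to its links and every task relationship matrix. The network enters through flows over time, and the matrix enters through the eigenvalues that remain after some tasks are deleted. The feature dimension does not appear. Our algorithm learns each spectral component with its own groups of nodes and its own delay, and the lower bound holds for all communication protocols. In particular, one bit per link per round gives the centralized rate on a fully connected network, and $m$ bits are as good as unlimited bandwidth on any network.

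**Keywords** Decentralized distributed learning · Multi-task learning · Online learning · Communication complexity

## 1 Introduction

Multi-task learning uses the data of one task to improve predictions on related tasks. For streaming data, the standard approach describes the relatedness of $m$ linear classifiers by a positive definite matrix $B$ and spreads each update over the tasks through $B^{-1}$ (Cavallanti et al. 2010). Its guarantees depend on the $B$-norm of the best classifiers and not on the feature dimension $d$.

The decentralized setting is harder, because averaging between neighbors drives them to one classifier while the tasks need different ones. Zhang et al. (2018) resolved this conflict with their algorithm DOM. Instances are allocated to nodes at random, and each node stores, updates and exchanges the weights of all tasks. DOM has $O(\sqrt T)$ regret after $T$ rounds, and in their experiments it was about as accurate as a centralized learner.

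However, this leaves open what communication actually buys. DOM sends $md$ real numbers per link per round, as many as the whole network receives in new instances. Its regret bound against classifiers of $B$-norm $U$ is at least $mU\sqrt{T\max_j(B^{-1})_{jj}}$, which isolated nodes already achieve by gradient descent. General methods for compressed online learning do not settle the question, since with a fixed number of bits their regret grows with $d$ (van der Hoeven et al. 2022; Yang et al. 2026).

We show that in high dimension the minimax regret is, up to logarithmic factors,

$$
\frac{U\sqrt T}{m}\sum_{i=1}^m\ \max_{1\le k,s\le m}\sqrt{s\,\kappa_{k,s}\,\tau_i(k,s)} .
$$

Here $\kappa_{k,s}$ is the smallest value that the $k$-th eigenvalue of $B^{-1}$ can take after fewer than $s$ tasks are deleted. The number $\tau_i(k,s)$ is the time needed to deliver $k$ units of flow to node $i$ when every node produces $s/m$ units per round.

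The contribution has two parts. The first is an algorithm that attains this rate in every dimension, even if links carry only one bit per round. The second is a matching lower bound for each individual network and each individual matrix. Neither part assumes symmetry, regularity or connectivity.

Section 2 formulates the problem and presents the algorithm. Section 3 gives both bounds, and Sect. 4 evaluates them on examples. Section 5 discusses related work and concludes. The longer proofs are in the appendices.

**Notations:** We write $[m]=\{1,\dots,m\}$. The index $i$ denotes a node, $j$ a task and $t$ a round. For a symmetric matrix $K$, $K[S]$ is its principal submatrix on $S$, and $\lambda_k(K)$ is its $k$-th largest eigenvalue, taken to be zero if $K$ has fewer than $k$ rows. We set $\ell=\lceil\log_2m\rceil+1$ and $L=\lceil\log_2T\rceil+1$, and often use $\sum_{k\le m}1/k\le\ell$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde\Theta$ hides powers of $L$.

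## 2 Flow-scheduled decentralized online multi-task classification (FDOM)

### 2.1 Problem formulation

There are $m\ge2$ tasks, $m$ nodes and $T\ge m$ rounds. The nodes form a simple undirected graph. On each round, link $e$ carries a string of $c_e\ge1$ bits in each direction. The instances $\mathbf x_t^j\in\mathbb R^d$ have norm at most one and are fixed before learning starts. Round $t$ proceeds as follows.

1. The environment chooses a labeling rule $Y_t^j:\mathbb R\to\{-1,1\}$ for each task. The rules may depend on all earlier rounds.
2. A fresh uniformly random bijection allocates tasks to nodes. Node $i$ sees its task $j=j_{i,t}$ and the instance $\mathbf x_{i,t}=\mathbf x_t^j$, and outputs a score $\hat q_{i,t}\in\mathbb R$.
3. The node receives the label $y_{i,t}=Y_t^j(\hat q_{i,t})$ and pays $f(\hat q_{i,t},y_{i,t})$, where $f(q,y)=[1-yq]_+$.
4. Neighbors exchange messages.

Thus the label may react to the prediction, as is usual in online convex optimization. Fixed label sequences correspond to constant rules.

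For classifiers $W=(\mathbf w^1,\dots,\mathbf w^m)$, let $\|W\|_B^2=\sum_{j,j'}B_{jj'}\langle\mathbf w^j,\mathbf w^{j'}\rangle$ and $q^*_{i,t}=\langle\mathbf w^{j_{i,t}},\mathbf x_{i,t}\rangle$. The regret is

$$
R_T(W)=\mathbb E\sum_{t=1}^T\sum_{i=1}^m\big[f(\hat q_{i,t},y_{i,t})-f(q^*_{i,t},y_{i,t})\big].
$$

The nodes know the network, $B$, $T$ and a radius $U>0$, and they can draw common random numbers. The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T(W)$ over environments and $\|W\|_B\le U$.

**Delivery times.** Given an integer $t\ge0$ and a real $s>0$, form a directed network with a source and vertices $(v,n)$, where $v\in[m]$ and $0\le n\le t$. For each $n<t$ it has the following arcs:

- from the source to $(v,n)$, with capacity $s/m$;
- from $(v,n)$ to $(v,n+1)$, with infinite capacity;
- from $(v,n)$ to $(v',n+1)$, with capacity $c_e$, whenever $e=\{v,v'\}$ is a link.

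Let $F_i(t,s)$ be the maximum flow from the source to $(i,t)$. For real $k>0$, define

$$
\tau_i(k,s)=\min\{t:F_i(t,s)\ge k\}.
$$

This is nondecreasing in $k$ and nonincreasing in $s$. For every integer $n\ge1$,

$$
\tau_i(nk,s)\le n\tau_i(k,s),\qquad \tau_i(k,s/n)\le n\tau_i(k,s),\qquad \lceil k/s\rceil\le\tau_i(k,s)\le\lceil km/s\rceil. \tag{1}
$$

The first inequality follows by running a flow $n$ times in succession, and the second by doing so with the flow divided by $n$. The last two count the supply of all nodes and of node $i$ alone.

**Trimmed eigenvalues.** Let $K=B^{-1}$. For $k,s\in[m]$, define

$$
\kappa_{k,s}=\min_{|S|>m-s}\lambda_k(K[S]),\qquad
\Lambda_i=\max_{k,s\in[m]}s\,\kappa_{k,s}\,\tau_i(k,s),\qquad
\Psi=\frac1m\sum_{i=1}^m\sqrt{\Lambda_i}. \tag{2}
$$

Our goal is to prove $R_T^*=\tilde\Theta(U\sqrt T\,\Psi)$.

### 2.2 Node update

#### 2.2.1 Decomposition of the relationship matrix

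We first split the tasks into blocks. For a power of two $s\le m$, let $X_s$ be the union, over powers of two $k\le m$, of the complement of one minimizing set for $\kappa_{k,s}$. For $s>m$ put $X_s=[m]$. Assign task $j$ to the block $J_s$, where $s$ is the smallest power of two with $j\in X_{2s}$. Since $X_1=\emptyset$, the block $J_s$ is disjoint from $X_s$. There are at most $\ell$ blocks, and $|J_s|\le2\ell s$.

Fix a block, and write $\lambda_k=\lambda_k(K[J_s])$ for $k\le|J_s|$. Let $\psi_k$ be corresponding orthogonal eigenvectors, scaled so that $\|\psi_k\|^2=\lambda_k$ and extended by zero outside $J_s$. If $k'$ is the largest power of two not exceeding $k$, interlacing gives $\lambda_k\le\kappa_{k',s}$. By Eq. (1),

$$
s\,\lambda_k\,\tau_i(k,s)\le2\Lambda_i\quad\text{for every node } i. \tag{3}
$$

We next split the nodes into classes. Equation (1) shows that any two values $\Lambda_i$ are within a factor $m$. For $0\le p<\ell$, put

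$$
A_p=2^p\min_i\Lambda_i,\qquad V_p=\{i:A_p/2<\Lambda_i\le A_p\},\qquad
n_p=\sum_{p'\ge p}|V_{p'}|,\qquad M_p=\sum_{p'\le p}2^{p'-p}n_{p'} .
$$

A separate learner handles each nonempty pair $(J_s,V_p)$. It has one *channel* for each $k\le|J_s|$, with target delay and target group size

$$
h_k=\frac{2A_p}{s\lambda_k},\qquad g_k=\frac{km}{s\,h_k}=\frac{km\lambda_k}{2A_p}. \tag{4}
$$

By Eq. (3), $h_k\ge\tau_i(k,s)\ge1$ for $i\in V_p$. Components with smaller eigenvalues are therefore allowed longer delays.

#### 2.2.2 Node updating rule

Each channel partitions $V_p$ into *groups* and the rounds into consecutive *windows*, as specified in Sect. 2.3. A group $C$ treats its odd windows and its even windows as two separate *streams*, so that one stream can communicate while the other predicts. The $n$-th *batch* of a stream is the set of pairs $(i,t)$ with $i\in C$ and $t$ in the stream's $n$-th window. Both streams use the normalizer $\mu=\max\{|C|,g_k\}$.

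Let $r_{i,t}=y_{i,t}\mathbb 1[y_{i,t}\hat q_{i,t}<1]$. Put $\beta_a=1-2^{-a}$ for $0\le a<L$, and $\beta_L=1$. Starting from zero, a stream forms

$$
\mathbf z_n=\sum_{(i,t)\in\text{batch }n}r_{i,t}\,\psi_k(j_{i,t})\,\mathbf x_{i,t},\qquad
\mathbf v_n^a=\beta_a\mathbf v_{n-1}^a+\mathbf z_n. \tag{5}
$$

These vectors are never transmitted. Each member stores the share of $\mathbf v_n^a$ that comes from its own instances.

After batch $n$, the group draws a fresh common vector $\boldsymbol\xi_n^a$, uniform on $\{-1,1\}^d$, for each $a<L$. It then obtains a rounded value $S_n^a$ of the scalar $\langle\boldsymbol\xi_n^a,\mathbf v_n^a\rangle$. Again starting from zero, every member computes

$$
\hat{\mathbf e}_n^a=\beta_{a+1}\hat{\mathbf e}_{n-1}^a+(\beta_{a+1}-\beta_a)S_n^a\boldsymbol\xi_n^a,\qquad
\hat{\mathbf u}_{n+1}=\sum_{a<L}\Big(2-\frac{a+1}L\Big)\hat{\mathbf e}_n^a. \tag{6}
$$

A node $i\in V_p$ that receives a task $j\in J_s$ outputs

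$$
\hat q_{i,t}=\eta\sum_k\frac{\psi_k(j)}{\mu}\langle\hat{\mathbf u}_n,\mathbf x_t^j\rangle. \tag{7}
$$

In the $k$-th term, $\mu$ and $\hat{\mathbf u}_n$ belong to the batch of channel $k$ that contains $(i,t)$. The step size $\eta$ depends on $(s,p)$.

### 2.3 Nodes communication

A member's share of $\mathbf v_n^a$ has norm at most $T\sqrt{\lambda_k}$. Let $Q=3Lm^3T$. The member divides the inner product of its share with $\boldsymbol\xi_n^a$ by $T\sqrt{\lambda_k}$, and rounds the result to the nearest multiple of $1/Q$ in $[-Q,Q]$. We call its list of $L$ rounded numbers a *word*. The sum of the group's words, multiplied by $T\sqrt{\lambda_k}$, gives the values $S_n^a$. A word, or a sum of at most $m$ words, takes $O(L^2)$ bits.

All channels compete for the same links. The next lemma shows that they can nevertheless all meet their target delays, up to a logarithmic factor.

**Lemma 1** *There are a number $1\le\Gamma=O(L^6)$ and a choice of groups and windows with the following properties. Each channel has at most $2M_p/g_k$ groups, and its windows last at most $\Gamma h_k$ rounds. During each window other than the first and the last, each group can sum one word per member and deliver the sum to all its members. All channels can do this simultaneously within the link capacities.*

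---

**Algorithm 1** FDOM, as run by node $i\in V_p$

1. **Initialize:** blocks as in Sect. 2.2.1, groups and windows as in Lemma 1, and all vectors to zero.
2. **For** $t=1,\dots,T$:
   - Receive $(j,\mathbf x_t^j)$ and predict by Eq. (7).
   - Receive the label and update the local shares of Eq. (5).
   - Send and relay words according to the schedule of Lemma 1.
   - For each channel whose window ends, form the word for this window, and apply Eq. (6) to the sum received for the previous window.

---

Each node stores $O(mL)$ vectors in $\mathbb R^d$, a factor $O(L)$ more than in DOM.

## 3 Theoretical analysis

### 3.1 Proof setup

Fix the learner for $(J_s,V_p)$. Sums over $(i,t)$ below range over $V_p\times[T]$, and terms with $j_{i,t}\notin J_s$ count as zero. Put

$$
H=\frac{2\Gamma A_p}{s},\qquad Z=\frac{4\Gamma\ell A_p|V_p|T}{m^2}.
$$

Lemma 1 and the bound $|J_s|\le2\ell s$ give, for every channel $k$,

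$$
|\text{batch}|\le\frac{\mu H}{\lambda_k},\qquad
\sum_{\text{streams of }k}\mu\le2(|V_p|+2M_p)\le6M_p,\qquad
\frac{H|V_p|T|J_s|}{m^2}\le Z. \tag{8}
$$

Equations (6) and (7) are linear in the vectors $S\boldsymbol\xi$, which we decompose as

$$
S\boldsymbol\xi=\mathbf v+\big(\langle\boldsymbol\xi,\mathbf v\rangle\boldsymbol\xi-\mathbf v\big)+\big(S-\langle\boldsymbol\xi,\mathbf v\rangle\big)\boldsymbol\xi .
$$

Accordingly, $\hat q_{i,t}=\eta(\bar q_{i,t}+\nu_{i,t}+\varepsilon_{i,t})$. The three terms are the ideal score, the projection noise and the rounding error.

With input $\mathbf v_n^a$ in place of $S_n^a\boldsymbol\xi_n^a$, the recursion in Eq. (6) is solved by $\beta_{a+1}\mathbf v_n^{a+1}-\beta_a\mathbf v_n^a$. Since $\beta_0=0$, the ideal weight is

$$
\mathbf u_{n+1}=\mathbf v_n^L+\frac1L\sum_{a<L}\beta_a\mathbf v_n^a .
$$

The first term is ordinary gradient descent. The other terms produce a negative contribution to the regret, which will pay for the projection noise. To see this, sum the identity

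$$
2\langle\beta_a\mathbf v_{n-1}^a,\mathbf z_n\rangle=\|\mathbf v_n^a\|^2-\beta_a^2\|\mathbf v_{n-1}^a\|^2-\|\mathbf z_n\|^2
$$

over $n$, and use $1-\beta_a^2\ge2^{-a}$ for $a<L$. This gives

$$
\sum_n\langle\mathbf u_n,\mathbf z_n\rangle\ge\frac12\Big\|\sum_n\mathbf z_n\Big\|^2-\sum_n\|\mathbf z_n\|^2+\frac1{2L}\sum_{a<L}2^{-a}\sum_n\|\mathbf v_n^a\|^2. \tag{9}
$$

We collect the last two sums over all streams of the learner:

$$
\mathcal E=\sum_{\text{streams}}\frac1\mu\sum_n\|\mathbf z_n\|^2,\qquad
\mathcal D=\sum_{\text{streams}}\frac1\mu\sum_{a<L}2^{-a}\sum_n\|\mathbf v_n^a\|^2 .
$$

### 3.2 Upper bound on the regret

Random allocation controls the size of the batch updates.

**Lemma 2** $\mathbb E\,\mathcal E\le4Z$.

The two compression errors have bounds that do not involve $d$.

**Lemma 3** $\displaystyle \mathbb E\sum_{i,t}\nu_{i,t}^2\le\frac{8H}m\,\mathbb E\,\mathcal D$ *and* $\displaystyle\mathbb E\sum_{i,t}|\varepsilon_{i,t}|\le Z$.

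Together with Eq. (9), these lemmas give the first half of our result.

**Theorem 4** *Let each learner use $\eta=U\sqrt{3M_p/((4L+5)Z)}$. For every network, all link capacities, every positive definite $B$, every dimension $d$ and every environment, FDOM satisfies*

$$
R_T(W)=O\big(L^6\,U\sqrt T\,\Psi\big)\qquad\text{whenever }\|W\|_B\le U .
$$

### 3.3 Lower bound on the regret

A hard environment needs many independent directions that have small $B$-norm and are spread over many tasks. The leading eigenvectors of $K$ may be concentrated on a few tasks. The next lemma shows that a large trimmed eigenvalue always supplies suitable directions once the tasks are rescaled.

**Lemma 5** *Let $\kappa=\kappa_{k,s}>0$. There are a diagonal matrix $D$ with diagonal entries in $(0,1]$ and a matrix $0\preceq P\preceq I$ such that*

$$
\operatorname{tr}P=k,\qquad P_{jj}\le k/s\quad\text{for all }j .
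$$

*Moreover, the range of $P$ lies in the span of the eigenvectors of $DKD$ with eigenvalue at least $\kappa/2$.*

We use $P$ to draw new targets at regular intervals. A cut in the time-expanded network then shows that a slow node cannot learn a target before it is replaced.

**Theorem 6** *Suppose that $d\ge T\ge m\max\{1,U^2\|B^{-1}\|\}$. For every network, all link capacities, every positive definite $B$ and every algorithm, there are an environment and classifiers with $\|W\|_B\le U$ such that*

$$
R_T(W)=\Omega\big(\ell^{-4}\,U\sqrt T\,\Psi\big).
$$

*Consequently, $R_T^*=\tilde\Theta(U\sqrt T\,\Psi)$.*

**Remark:** (1) Theorem 6 places no restriction on memory, computation or coding. Its proof also allows infinite capacities, meaning arbitrary messages, and it remains valid if all instances are announced in advance.

(2) Theorem 4 holds for every convex loss that is 1-Lipschitz in the score, with $-r_{i,t}$ taken to be a subgradient.

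(3) The lower bound for the hinge loss uses labels that react to the score. For the absolute loss, it holds with all labels fixed in advance, at the cost of one further factor $\sqrt\ell$. This is shown at the end of Appendix F.

## 4 Examples

We report no experiments. Instead, we evaluate the minimax regret on the topologies tested by Zhang et al. (2018) and on two baselines.

### 4.1 Benchmarks

Let every link have capacity $c$, and let $N_i(t)$ be the number of nodes within distance $t$ of node $i$. For $s\le m$,

$$
F_i(t,s)\le t\min\Big\{\frac smN_i(t),\,1+c\deg i\Big\},\qquad
F_i(2t,s)\ge t\min\Big\{\frac smN_i(t),\,c\Big\}. \tag{10}
$$

The upper bound counts the supply within reach and the capacity into $i$. For the lower bound, let each node within distance $t$ send at rate $\min\{s/m,c/N_i(t)\}$ for $t$ rounds along a shortest-path tree.

Zhang et al. use the matrix $K=(I+\frac bm\mathbf 1\mathbf 1^\top)/(1+b)$, where $b\ge0$ measures task relatedness. Its eigenvalues are $1$ and $1/(1+b)$. Equation (1) gives $\Lambda_i\le2m\max_k\lambda_k(K)\tau_i(k,m)$. Taking $s=\lceil m/2\rceil$ and $k\in\{1,s\}$ in Eq. (2) gives the reverse inequality up to a constant. Under the conditions of Theorem 6, each network in Table 1 therefore has

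$$
R_T^*=\tilde\Theta\left(U\sqrt{mT\Big(1+\frac{\tau}{1+b}\Big)}\right),
$$

where $\tau$ is the value of $\tau_i(m,m)$ at a typical node.

**Table 1** Delivery times, up to constant factors

| Network | $\tau$ | Capacity at which $\tau$ stops improving |
|---|---|---|
| Full | $1$ | $1$ |
| Grid | $m^{1/3}+m/c$ | $m^{2/3}$ |
| Ring | $m^{1/2}+m/c$ | $m^{1/2}$ |
| Star | $1+m/c$ | $m$ |
| No links | $m$ | – |

### 4.2 Performance analysis

On the full network, $F_i(t,s)=st$ for all $s\le m$, already when $c=1$. By Remark (1), Theorem 6 for this network also covers a centralized learner that predicts all $m$ instances before seeing their labels. Hence one bit per link per round matches the centralized minimax regret up to logarithmic factors, for every $B$.

On any network with $c\ge m$, all supply can follow a shortest-path tree without waiting. The delivery times are then the same as with infinite capacities. Thus $m$ bits per link are as good, up to logarithmic factors, as the $md$ real numbers sent by DOM or any longer messages.

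On sparse networks, task relatedness substitutes for communication. A ring matches the centralized rate exactly when $1+b$ is at least of order $\sqrt m+m/c$, again up to logarithmic factors.

Finally, the ordinary spectrum of $B$ does not determine the regret. Let $K=\mathbf 1_S\mathbf 1_S^\top/n+m^{-2}I$, where $S$ is a set of $n$ tasks. The spectrum of $K$ does not depend on $n$. Equation (2), however, gives $\Lambda_i=\Theta(n\,\tau_i(1,n))$. On a ring, Eq. (10) then yields $R_T^*=\tilde\Theta(U\sqrt T\,(nm)^{1/4})$, which varies with $n$ by a factor $m^{1/4}$.

## 5 Related work and conclusion

Our work draws on online multi-task learning and on learning under communication constraints.

Relationship matrices for online classification come from Cavallanti et al. (2010) and were extended to mirror descent by Cesa-Bianchi et al. (2022). The protocol with random allocation is that of Zhang et al. (2018). Achddou et al. (2024) study a decentralized model in which each node owns one task and exchanges whole vectors, and prove lower bounds that match on particular graphs. We know of no earlier characterization of multi-task regret that covers arbitrary relationship matrices or limited links.

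For general convex losses, Wan et al. (2024) obtain nearly optimal decentralized regret in terms of the spectral gap. Yang et al. (2026) do so under compression, with an unavoidable factor $\omega^{-1/2}$ for compression quality $\omega$. Both evaluate every node on the global loss. Van der Hoeven et al. (2022) consider joint regret with $c$-bit messages and pay a factor $\sqrt{1+d\Delta/c}$, where $\Delta$ bounds the diameter of a cluster. For linear models, random projections remove the dimension from the communication cost in statistical learning (Acharya et al. 2019) and in smooth optimization (Yue et al. 2023).

Several of our tools adapt earlier ideas:

- Reconstruction from common random projections appears in Yue et al. (2023). Its use at geometrically spaced time scales is inspired by continual counting (Dwork et al. 2010) and difference estimators (Woodruff and Zhou 2021).
- Batching follows Dekel et al. (2012), its spectral analysis is related to Takáč et al. (2013), and alternating streams are due to Weinberger and Ordentlich (2002).
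- Flows over time are due to Ford and Fulkerson (1958). Lemma 1 uses a duality argument like that of Räcke (2008) and the random delays of Leighton et al. (1994).
- Lemma 5 is a thresholded analogue of the leverage-score reweighting of Cohen et al. (2015).

In conclusion, one explicit quantity determines the minimax regret for every network, all link capacities and every task relationship. The logarithmic gap between our bounds is not optimized. The algorithm requires common randomness, instances fixed in advance, and a schedule prepared from the known network. The lower bound requires high dimension. We have not determined the rate for fixed $d$ as $T\to\infty$, or for the hinge loss with labels fixed in advance.

## Appendix A: Proof for Lemma 1

Put $\sigma=\ell+4$.

**Step 1: cheap connections.** We first prove the following claim.

*Let $S$ and $X$ be disjoint sets of nodes, with $\tau_i(k,s)\le h$ for all $i\in S$, and put $g=km/(sh)$. Let the links have prices $\pi_e\ge0$ with $\sum_ec_e\pi_e\le k/h$. Then there are at most $2(m-|X|)/g$ root nodes and a set of links of total price at most $32\sigma$, such that each node of $S$ reaches a root or a node of $X$ using at most $2\sigma h$ of these links.*

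For $i\in S$, decompose a flow of value $k$ to $(i,\tau_i(k,s))$ into paths. Project them to the graph and read them backwards from $i$. This gives weighted walks of total weight $k$, each with at most $h$ links. The walks ending at any one node have weight at most $sh/m=k/g$. The traversals of link $e$ have total weight at most $2c_eh$.

Let $\mathcal A_i(r)$ be the set of nodes reached by initial segments of these walks of price at most $r$. Call $i$ *closed at $r$* if its walks of price at most $r$ have weight at least $k/2$, and *open* otherwise. If $i$ is closed, then $|\mathcal A_i(r)|\ge g/2$.

If $i$ is open, consider the shortest initial segment of price greater than $r$ in each of its expensive walks. Every link of such a segment has an endpoint in $\mathcal A_i(r)$, so

$$
\frac{kr}2\le\sum_{e\text{ meeting }\mathcal A_i(r)}2c_eh\,\pi_e .
$$

A link meets at most two sets of a disjoint family. Hence at most $8/r$ open nodes can have pairwise disjoint sets $\mathcal A_i(r)$.

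Start with $S_0=S$. At stage $a=0,\dots,\sigma-1$, put $r_a=2^a/m$ and process $S_a$ as follows.

- Let $S_{a+1}$ be a maximal family of open nodes of $S_a$ whose sets $\mathcal A_i(r_a)$ are pairwise disjoint. Join every other open node of $S_a$ to a member of $S_{a+1}$ whose set meets its own.
- Take the closed nodes of $S_a$ one at a time. If $\mathcal A_i(r_a)$ meets $X$ or a set reserved by an earlier root, join $i$ to $X$ or to that root. Otherwise make $i$ a root and reserve $\mathcal A_i(r_a)$.

Each join uses at most $2h$ links and costs at most $2r_a$. Since $|S_0|\le m$ and $|S_{a+1}|\le8/r_a$, each stage costs at most $32$. Since $r_{\sigma-1}\ge16$, the set $S_\sigma$ is empty, so each node reaches a root or $X$ within $\sigma$ joins. The reserved sets are disjoint, avoid $X$, and have at least $g/2$ elements each. This proves the claim.

**Step 2: random forests.** Fix a channel $(s,p,k)$. Call a rooted forest *admissible* if it contains $V_p$, has at most $2M_p/g_k$ trees, and has depth at most $4\sigma h_k$.

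Suppose that $\sum_ec_e\pi_e\le k/h_k$. For each $p'\le p$, apply Step 1 with

$$
S=V_{p'},\qquad X=V_0\cup\dots\cup V_{p'-1},\qquad h=2^{p'-p}h_k,
$$

and prices $2^{p-p'}\pi_e$. Equation (3) verifies the hypothesis. This application creates at most $2\cdot2^{p'-p}n_{p'}/g_k$ roots, and its links cost at most $32\sigma2^{p'-p}$ at the original prices. In the union of all chosen links, every node of $V_p$ is within $4\sigma h_k$ steps of a root. A breadth-first search from the roots gives an admissible forest of price at most $64\sigma$.

By scaling, for all nonnegative prices some admissible forest costs at most $64\sigma(h_k/k)\sum_ec_e\pi_e$. The separating hyperplane theorem now gives a distribution over admissible forests with

$$
\Pr[e\text{ belongs to the forest}]\le64\sigma c_eh_k/k\qquad\text{for every link }e. \tag{11}
$$

**Step 3: the schedule.** Draw a forest independently for each channel. The groups are the nonempty intersections of its trees with $V_p$, and the other nodes of a tree act as relays.

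Divide time into equal slots. A window of the channel has $2\Delta$ slots, where $\Delta=\lceil4\sigma h_k\rceil$. During the first $\Delta$ slots, partial sums move toward the roots by one level per slot. During the last $\Delta$ slots, the totals move back. Each forest link thus carries one word in each direction per window. Shift the windows of each channel by an independent uniform offset in $\{0,\dots,2\Delta-1\}$ slots.

By Eq. (11), the channel uses a given link, direction and slot with probability at most $8c_e/k$. The number of words there is therefore a sum of independent indicators with mean at most $8c_e\ell^3$. By the Chernoff bound, it exceeds $48c_eL^3$ with probability at most $2^{-48L^3}$. There are at most $m^2T$ triples of link, direction and slot, so some outcome respects this limit everywhere. Fix such an outcome.

A word has $O(L^2)$ bits, so slots of $O(L^5)$ rounds suffice. Since $h_k\ge1$, a window lasts $O(L^6h_k)$ rounds. □

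## Appendix B: Proof for Lemma 2

Condition on the history up to the allocation of round $t$, including that round's labeling rules. Then $r_{i,t}=r_{i,t}(j_{i,t})$ for a fixed function $r_{i,t}(\cdot)$ bounded by one. The contribution of $(i,t)$ to channel $k$ has conditional mean

$$
\bar{\mathbf z}_{i,t,k}=\frac1m\sum_{j\in J_s}\psi_k(j)\,r_{i,t}(j)\,\mathbf x_t^j .
$$

Parseval's identity gives $\sum_k\|\bar{\mathbf z}_{i,t,k}\|^2/\lambda_k\le|J_s|/m^2$. Let $\bar{\mathbf z}_n$ be the sum of these means over a batch. The Cauchy–Schwarz inequality and Eq. (8) give

$$
\sum_{\text{streams}}\frac1\mu\sum_n\|\bar{\mathbf z}_n\|^2\le H\sum_{i,t}\sum_k\frac{\|\bar{\mathbf z}_{i,t,k}\|^2}{\lambda_k}\le Z. \tag{12}
$$

For the fluctuations, let $\mathbf a_i(\cdot)$ be vector-valued functions on $[m]$ with mean zero, and let $i\mapsto j_i$ be a uniform bijection. For $i\ne i'$,

$$
\mathbb E\langle\mathbf a_i(j_i),\mathbf a_{i'}(j_{i'})\rangle=-\frac1{m(m-1)}\sum_j\langle\mathbf a_i(j),\mathbf a_{i'}(j)\rangle .
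$$

Summing over $i\ne i'$ and using $\|\sum_i\mathbf a_i(j)\|^2\ge0$, we obtain

$$
\mathbb E\Big\|\sum_i\mathbf a_i(j_i)\Big\|^2\le\frac m{m-1}\sum_i\mathbb E\|\mathbf a_i(j_i)\|^2 .
$$

Apply this within each round. Centered contributions from different rounds are orthogonal, and each contribution has second moment at most $\lambda_k/m$. Since $\mu\ge g_k$, Eq. (4) gives

$$
\mathbb E\sum_{\text{streams}}\frac1\mu\sum_n\|\mathbf z_n-\bar{\mathbf z}_n\|^2\le2|V_p|T\sum_k\frac{\lambda_k}{mg_k}\le\frac{4\ell A_p|V_p|T}{m^2}\le Z .
$$

Combining this with Eq. (12) and $\|\mathbf z_n\|^2\le2\|\bar{\mathbf z}_n\|^2+2\|\mathbf z_n-\bar{\mathbf z}_n\|^2$ proves the lemma. □

## Appendix C: Proof for Lemma 3

Write $\gamma_{a,n}=(\beta_{a+1}-\beta_a)\beta_{a+1}^n$ for the coefficients of the recursion in Eq. (6). They satisfy

$$
\sum_{0\le n<T}\gamma_{a,n}\le1,\qquad\sum_{0\le n<T}\gamma_{a,n}^2\le2^{-a}. \tag{13}
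$$

For $a<L-1$, the first bound follows from $\beta_{a+1}-\beta_a=1-\beta_{a+1}$. For $a=L-1$, it follows from $2^{L-1}\ge T$. The second bound then follows from $\gamma_{a,n}\le2^{-a}$.

**Projection noise.** For a fixed $\mathbf x$ with $\|\mathbf x\|\le1$, put

$$
\zeta_n^a(\mathbf x)=\langle\boldsymbol\xi_n^a,\mathbf x\rangle\langle\boldsymbol\xi_n^a,\mathbf v_n^a\rangle-\langle\mathbf x,\mathbf v_n^a\rangle .
$$

The vector $\mathbf v_n^a$ is determined before $\boldsymbol\xi_n^a$ is drawn. Hence $\zeta_n^a(\mathbf x)$ has conditional mean zero and conditional variance at most $2\|\mathbf v_n^a\|^2$. Ordering the draws in time shows that these variables are orthogonal across streams, batches and levels.

The instances $\mathbf x_t^j$ are deterministic, and $j_{i,t}$ is uniform and independent of earlier draws. The level weights in Eq. (6) are at most $2$. Therefore

$$
\mathbb E\,\nu_{i,t}^2\le\sum_k\frac{8\lambda_k}{m\mu^2}\sum_{a<L}\sum_{n'<n}\gamma_{a,n-1-n'}^2\,\mathbb E\|\mathbf v_{n'}^a\|^2,
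$$

where $n$ is the batch of channel $k$ containing $(i,t)$. Now sum over $(i,t)$. Each batch has at most $\mu H/\lambda_k$ pairs, so Eq. (13) bounds the total by $(8H/m)\,\mathbb E\,\mathcal D$.

**Rounding error.** Let $u$ be a member's normalized inner product. Its rounding error is at most $(1+u^2)/Q$, including when $|u|>Q$. Also $\mathbb Eu^4\le3$, so $\mathbb E[(1+u^2)|\langle\boldsymbol\xi,\mathbf x\rangle|]\le1+\sqrt3<3$. A group has at most $\mu$ members, and $|\psi_k(j)|\le\sqrt{\lambda_k}$. By Eq. (13),

$$
\mathbb E|\varepsilon_{i,t}|\le\sum_k\sqrt{\lambda_k}\cdot2L\cdot\frac{3T\sqrt{\lambda_k}}Q\le\frac{6LmT\lambda_1}Q\le\frac{4A_p}{m^2}.
$$

The last step uses $\lambda_1\le2A_p$, which follows from Eq. (3). Summing over the $|V_p|T$ pairs gives at most $Z$. □

## Appendix D: Proof for Theorem 4

For $\mathbf w\in\mathbb R^m$, we have $\mathbf w^\top K^{-1}\mathbf w=\max_{\mathbf a}(2\mathbf a^\top\mathbf w-\mathbf a^\top K\mathbf a)$. Restricting $\mathbf a$ to $J_s$ shows that the part of $W$ on $J_s$ has $K[J_s]^{-1}$-norm at most $U$. We can therefore write

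$$
\mathbf w^j=\sum_k\psi_k(j)\boldsymbol\theta_k\quad(j\in J_s),\qquad\sum_k\|\boldsymbol\theta_k\|^2\le U^2 .
$$

By convexity, the excess loss at $(i,t)$ is at most $r_{i,t}(q^*_{i,t}-\hat q_{i,t})$. For the ideal scores, Eqs. (9) and (8) give

$$
\begin{aligned}
\sum_{i,t}r_{i,t}(q^*_{i,t}-\eta\bar q_{i,t})
&=\sum_{\text{streams}}\Big[\Big\langle\boldsymbol\theta_k,\sum_n\mathbf z_n\Big\rangle-\frac\eta\mu\sum_n\langle\mathbf u_n,\mathbf z_n\rangle\Big]\\
&\le\sum_{\text{streams}}\frac{\mu\|\boldsymbol\theta_k\|^2}{2\eta}+\eta\mathcal E-\frac{\eta\mathcal D}{2L}
\le\frac{3M_pU^2}\eta+\eta\mathcal E-\frac{\eta\mathcal D}{2L}.
\end{aligned}
$$

For the projection noise, use

$$
|\nu_{i,t}|\le\frac{4LH}m\mathbb 1[j_{i,t}\in J_s]+\frac m{16LH}\nu_{i,t}^2 .
$$

By Eq. (8) and Lemma 3, $\mathbb E\sum_{i,t}|\nu_{i,t}|\le4LZ+\mathbb E\,\mathcal D/(2L)$. The terms involving $\mathcal D$ cancel. By Lemmas 2 and 3, the regret of this learner is at most

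$$
\frac{3M_pU^2}\eta+\eta(4L+5)Z=O\Big(\frac{L^4U\sqrt T}m\sqrt{M_p|V_p|A_p}\Big).
$$

Finally, $|V_p|\le n_{p'}$ for $p'\le p$, so $M_p|V_p|A_p\le\sum_{p'}n_{p'}^2A_{p'}$. Hence

$$
\sqrt{M_p|V_p|A_p}\le\sum_{p'}n_{p'}\sqrt{A_{p'}}\le\sum_i\frac{\sqrt{2\Lambda_i}}{1-2^{-1/2}}\le5m\Psi .
$$

Summing over the at most $\ell^2$ learners proves the theorem. □

## Appendix E: Proof for Lemma 5

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to zero on $[0,\kappa/2]$ and equal to one on $[\kappa,\infty)$. Then $\varphi(\lambda)=\int_0^\lambda\chi(u)\,du/u$ is nonnegative and continuously differentiable. Consider

$$
\Phi(\boldsymbol\omega)=\operatorname{tr}\varphi\big(K^{1/2}\operatorname{diag}(\boldsymbol\omega)K^{1/2}\big)-\frac ks\sum_j\ln\omega_j,\qquad\boldsymbol\omega\in(0,1]^m .
$$

This tends to infinity when any coordinate tends to zero, so it has a minimizer. At the minimizer, put $D=\operatorname{diag}(\boldsymbol\omega)^{1/2}$, $X=DK^{1/2}$ and $P_0=\chi(DKD)$. The singular value decomposition gives $X\varphi'(X^\top X)X^\top=\chi(XX^\top)$. Consequently,

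$$
\omega_j\frac{\partial\Phi}{\partial\omega_j}=(P_0)_{jj}-\frac ks .
$$

The optimality conditions say that $(P_0)_{jj}\le k/s$ for all $j$, with equality whenever $\omega_j<1$.

Suppose that $\operatorname{tr}P_0<k$. Then fewer than $s$ coordinates have $\omega_j<1$, so $S=\{j:\omega_j=1\}$ has more than $m-s$ elements. Also, fewer than $k$ eigenvalues of $DKD$ are at least $\kappa$. Since $K[S]=(DKD)[S]$, interlacing gives $\lambda_k(K[S])<\kappa$. This contradicts the definition of $\kappa_{k,s}$.

Thus $\operatorname{tr}P_0\ge k$, and $P=kP_0/\operatorname{tr}P_0$ has all the required properties. □

## Appendix F: Proof for Theorem 6

**Step 1: parameters.** Rounding $k$ and $s$ down to powers of two reduces $s\kappa_{k,s}\tau_i(k,s)$ by a factor of at most four. There are at most $\ell^2$ such pairs. Hence one of them satisfies, with $\kappa=\kappa_{k,s}$,

$$
\sum_i\sqrt{s\kappa\,\tau_i(k,s)}\ge\frac{m\Psi}{2\ell^2}. \tag{14}
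$$

Take $D$ and $P$ from Lemma 5. The $\lfloor s/2\rfloor$ largest diagonal entries of $P$ sum to at most $k/2$. By the bound on harmonic sums, there is an index $n>s/2$ such that the $n$-th largest entry is at least $k/(2\ell n)$. Let $J$ be the set of the $n$ tasks with the largest entries, and call these tasks *active*. Since $P\preceq I$, we have $k\le2\ell n$.

Put $h_i=\tau_i(k/(64\ell),n)$. Equation (1) gives $h_i\le m$ and

$$
s\,\tau_i(k,s)\le64\ell\,s\lceil n/s\rceil h_i\le128\,\ell\,n\,h_i. \tag{15}
$$

Sorting the $h_i$ and using harmonic sums again, we find $h\in\{h_1,\dots,h_m\}$ such that the set $I=\{i:h_i\ge h\}$ satisfies

$$
|I|\sqrt h\ge\frac1\ell\sum_i\sqrt{h_i}. \tag{16}
$$

**Step 2: a random environment.** Divide time into $\lfloor T/h\rfloor$ epochs of $h$ rounds, which cover at least $T/2$ rounds. Write $P=\sum_b\rho_b\mathbf f_b\mathbf f_b^\top$ in an orthonormal eigenbasis. For each epoch $a$, draw

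$$
\boldsymbol\theta_a=\sum_b\pm\sqrt{\rho_b}\,\mathbf f_b
$$

with independent uniform signs. Then $\|\boldsymbol\theta_a\|^2=k$. Let $\mathbf e_a$ be the $a$-th coordinate vector of $\mathbb R^d$, and set

$$
\mathbf w^j=U\sqrt{\frac{\kappa h}{2kT}}\sum_a\frac{\theta_a(j)}{D_{jj}}\,\mathbf e_a .
$$

By Lemma 5, $\boldsymbol\theta_a^\top(DKD)^{-1}\boldsymbol\theta_a\le2k/\kappa$. Thus $\|W\|_B\le U$ for every outcome.

During epoch $a$, an active task $j$ has the instance $D_{jj}\sqrt{k/(2\ell nP_{jj})}\,\mathbf e_a$, whose norm is at most one. All other instances are zero. The comparator's score on an active task is

$$
q^*=\delta\zeta_j,\qquad\text{where}\quad\zeta_j=\frac{\theta_a(j)}{\sqrt{P_{jj}}},\qquad\delta=\frac U2\sqrt{\frac{\kappa h}{\ell nT}}\le1 .
$$

For every task, the label is $+1$ if $\hat q<q^*$ and $-1$ otherwise. Then $y\hat q\le yq^*$, so the excess loss is never negative. If $\hat qq^*\le0$, it is at least $\min\{1,|q^*|\}$.

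**Step 3: what a node can know.** Fix $i\in I$ and a round that is preceded by $t<h$ rounds of its epoch. Condition on the algorithm's random numbers, the earlier epochs and the allocations of all earlier rounds. These are independent of the current $\boldsymbol\theta_a$.

In the network defining $F_i(t,n)$, identify $(v,u)$ for $u<t$ with the state of node $v$ just after it receives the $(u+1)$-th label of the epoch. Identify $(v,t)$ with its state just before the current allocation. Take a minimum cut. No arc of infinite capacity enters the sink side. By induction on time, every state on the sink side is determined by the messages and labels on the arcs of the cut.

A cut link contributes $c_e$ bits. A cut source arc contributes one bit if its task was active. Otherwise it contributes nothing, because the node can compute that label from its own score. The total number $N$ of these bits is fixed by the conditioning. Each source arc is active with probability $n/m$, so

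$$
\mathbb EN=F_i(t,n)<\frac k{64\ell}.
$$

For $j\in J$, let $\phi_j\in\{-1,1\}$ be the sign of the score that node $i$ would output if it now received task $j$, with zero counted as positive. Conditionally, the vector $\boldsymbol\phi$ takes at most $2^N$ values.

**Step 4: the node must often be wrong.** For each fixed $\boldsymbol\phi$, the sum $\sum_{j\in J}\phi_j\zeta_j$ is a Rademacher sum. Since $P\preceq I$, its variance is at most $\sum_{j\in J}1/P_{jj}\le2\ell n^2/k$. The expected maximum of $2^N$ Rademacher sums of variance at most $V$ is at most $\sqrt{2VN\ln2}$. By Jensen's inequality,

$$
\mathbb E\sum_{j\in J}\phi_j\zeta_j\le n\sqrt{\frac{4\ln2}{64}}<0.21\,n .
$$

On the other hand, $\mathbb E\zeta_j^2=1$ and $\mathbb E\zeta_j^4\le3$, so $\mathbb E|\zeta_j|\ge1/\sqrt3>0.57$. Let $E_j$ be the event $\phi_j\zeta_j<0$. Since $|\zeta_j|-\phi_j\zeta_j=2|\zeta_j|\mathbb 1_{E_j}$, we get

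$$
\sum_{j\in J}\mathbb E\big[|\zeta_j|\mathbb 1_{E_j}\big]\ge0.18\,n .
$$

Now $\zeta_j^2=\min\{1,|\zeta_j|\}\cdot\max\{|\zeta_j|,\zeta_j^2\}$, and the second factor has expectation at most $2$. The Cauchy–Schwarz inequality gives

$$
\sum_{j\in J}\mathbb E\big[\min\{1,|\zeta_j|\}\mathbb 1_{E_j}\big]\ge\frac{0.18^2}2\,n\ge\frac n{64}.
$$

The current task is uniform and independent of the past, and $\min\{1,\delta|\zeta_j|\}\ge\delta\min\{1,|\zeta_j|\}$. Node $i$ therefore has expected excess loss at least $n\delta/(64m)$ in this round.

**Step 5: summation.** Sum over $i\in I$ and over the rounds of all epochs. By Eqs. (16), (15) and (14), in this order, the average regret over the random environment is at least

$$
\frac{|I|\,Tn\delta}{128\,m}
=\frac{U\sqrt{Tn\kappa}}{256\,m\sqrt\ell}\,|I|\sqrt h
\ge\frac{U\sqrt T}{256\sqrt{128}\,m\ell^2}\sum_i\sqrt{s\kappa\,\tau_i(k,s)}
=\Omega\Big(\frac{U\sqrt T\,\Psi}{\ell^4}\Big).
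$$

Some outcome of the signs attains this bound. □

**Absolute loss.** To prove Remark (3), give an active task the fixed label $\delta\tilde\zeta_j$, where $\tilde\zeta_j$ is the multiple of $1/(100m)$ nearest to $\zeta_j$. Give every zero instance the label zero. Since $|\zeta_j|\le\sqrt m$, a label takes $O(\ell)$ bits. Steps 1 to 4 therefore apply with $h_i=\tau_i(k/(C\ell^2),n)$ for a large constant $C$, which adds a factor $O(\ell)$ to Eq. (15).

The excess loss on an active task is at least $|\hat q-q^*|-\delta/(100m)$, and on other tasks it is nonnegative. The expected regret per round is thus at least $(0.18|I|-0.01)\,n\delta/m$. Step 5 then gives $\Omega(\ell^{-9/2}U\sqrt T\,\Psi)$. □
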